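# The Price of Informative Updates in Sparse Online Learning for Sparse Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Online algorithms for sparse data usually touch only the features present in the current example. The truncated gradient method and the informative truncation of Ma and Zheng (2016) both work this way. We ask how small the regret of such an algorithm can be when every feature has unlimited memory and computation and the examples arrive in an arbitrary order. Let the inputs have Euclidean norm at most 1, and let the comparator have $k$ nonzero weights and Euclidean norm at most $U$. For the square and logistic losses, we show that the worst-case regret over $T$ rounds is $\Omega(\min\{T,\,U\sqrt T,\,k^{2-o(1)}\})$. The hard examples have $k^{o(1)}$ nonzero entries, and the bound permits $k^{o(1)}$ bits of memory shared by all features. For the square loss we match it up to $k^{o(1)}$ and logarithmic factors. An unrestricted algorithm has regret $k$ times a logarithm, so the restriction squares the dependence on $k$. We prove the same law for mistake bounds of sparse linear classifiers. The main tool is a real code of almost linear length that is locally decodable up to a negligible error.

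## 1 Introduction

Datasets from text mining, advertising and genetics have millions of features, of which each example contains only a few. Online learning scales to such data because it can ignore the absent features. The algorithm looks up the state of the features that are present, predicts, and writes their new state back. Following the terminology of Ma and Zheng (2016), we call such an update *informative*.

Most methods in this area can be implemented with informative updates. The truncated gradient algorithm (Langford, Li and Zhang, 2009), forward-backward splitting (Duchi and Singer, 2009) and regularized dual averaging (Xiao, 2010) can postpone the shrinkage of a feature until it next appears. Duchi, Hazan and Singer (2011) give each feature its own learning rate. Ma and Zheng (2016), motivated by slow convergence on sparse data, give each feature a counter and a selection frequency, which determine its shrinkage and its permanent removal. The state of a feature has grown richer along this line of work, but the worst-case regret guarantees are still of order $\sqrt T$.

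Much smaller regret is possible. For the square loss in $k$ dimensions, second-order methods have regret $O(k\log T)$ (Azoury and Warmuth, 2001). Exponential weighting extends this to $k$ relevant features among $p$ at a logarithmic cost in $p$ (Gerchinovitz, 2013). These methods consult absent features. The sketched Newton method of Luo et al. (2016) keeps the updates sparse, but its guarantee depends on the spectrum of the data. One may therefore hope that a sufficiently well designed per-feature state would close the gap.

Existing lower bounds do not decide this. Duchi, Jordan and McMahan (2013) prove the optimality of adaptive gradient methods on sparse data for general convex losses, where no algorithm has a fast rate. Zhang, Wainwright and Jordan (2017) prove a slow rate for batch estimators with separable penalties. Steinhardt and Duchi (2015) and Sharan, Sidford and Valiant (2019) restrict the total memory. Langford, Smola and Zinkevich (2009) show that delayed feedback is costly by repeating one example during the delay. An informative algorithm notices a repetition at once, since the same features are present. It can miss a label only when it comes from an example with a disjoint support.

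In this paper, we show that no per-feature state closes the gap when the order of the examples is arbitrary. Suppose that the inputs have norm at most 1 and that the comparator is $k$-sparse with norm at most $U$. Suppose also that an example may have $\exp(C\sqrt{\log k\log\log k})=k^{o(1)}$ nonzero entries, for an absolute constant $C$. Up to factors $k^{o(1)}$ and powers of $\log(pUT)$, our results compare with the classical upper bounds as follows.

| | Informative updates (upper and lower bounds) | Unrestricted updates (upper bounds) |
|---|---|---|
| Regret, square loss | $\min\{T,\ U\sqrt T,\ k^2\}$ | $\min\{T,\ U\sqrt T,\ k\}$ |
| Mistakes at unit margin | $\min\{U^2,\ k^2\}$ | $\min\{U^2,\ k\}$ |

Below the level $k^{2-o(1)}$, the lower bounds are tight up to an absolute constant. In that range, plain stochastic gradient descent (SGD) and the Perceptron are optimal among informative algorithms. The regret lower bound also covers the logistic loss. It holds even if the inputs are announced in advance and the labels follow the assumed model.

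The proof has three components. First, we connect informative learning to locally decodable codes (Katz and Trevisan, 2000). If many examples with disjoint supports measure the same bit of the weight vector, the algorithm must learn that bit separately for each of them. Second, we construct a real code of almost linear length for this purpose. Third, we prove the matching upper bound by a minimax argument that follows the information available to each relevant feature.

Section 2 defines informative learning. Section 3 constructs the hard data streams, and Section 4 states the bounds. Section 5 discusses existing algorithms, and Section 6 concludes. The longer proofs are in the appendices.

## 2 Informative Updates for Sparse Learning

In round $t=1,\dots,T$, the learner receives $\mathbf x_t\in\mathbb R^p$, predicts $z_t\in\mathbb R$, and observes $y_t\in\{-1,1\}$. It incurs either the square loss $l(z,y)=(z-y)^2$ or the logistic loss $l(z,y)=\log(1+e^{-yz})$. Logarithms are natural. Feature $j$ is *present* in round $t$ if $x_{t,j}\ne0$. The regret against a weight vector $\mathbf w$ is
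$$
R_T(\mathbf w)=\sum_{t=1}^T l(z_t,y_t)-\sum_{t=1}^T l(\mathbf x_t\cdot\mathbf w,y_t).
$$

**Definition 1 (informative learner).** An informative learner with $S$ shared bits keeps a private state for each feature and one shared state taking at most $2^S$ values. Its prediction in round $t$ is a function of $t$, $\mathbf x_t$, a random seed, the shared state, and the private states of the present features. From these and $y_t$, it computes a new shared state and new private states for the present features. The other private states do not change.

The private states may be arbitrarily large, and computation is free. For instance, the present features may copy their entire histories to one another. The seed is independent of the data and is available in every round. Because $t$ is also available, any change to an absent feature that depends only on its own state and the round number can be postponed until that feature reappears. The learner may know all the parameters of the problem.

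## 3 Layered Streams for Informative Learners

### 3.1 Layered Codes

We look for weight vectors that store many bits, each of which can be read from many disjoint small sets of features.

**Definition 2 (layered code).** A layered code has length $k_0$, depth $N$, width $h$, sparsity $d_0$ and error $\varepsilon$. It consists of orthonormal vectors $\mathbf v_1,\dots,\mathbf v_N\in\mathbb R^{k_0}$, a number $\rho>0$ with $\rho^2h\ge1/3$, and inputs $\mathbf x_{u,a}\in\mathbb R^{k_0}$ for $u\le N$ and $a\le h$, such that:

1. each $\mathbf x_{u,a}$ has norm at most 1 and at most $d_0$ nonzero entries;
2. for each *layer* $u$, the inputs $\mathbf x_{u,1},\dots,\mathbf x_{u,h}$ have disjoint supports;
3. $\mathbf x_{u,a}\cdot\mathbf v_u=\rho$, and $|\mathbf x_{u,a}\cdot\mathbf v_{u'}|\le\varepsilon\rho$ for $u'\ne u$.

Necessarily $N\le k_0$ and $h\le k_0$. Each input will cost the learner a constant amount of regret, so we want $Nh$ close to $k_0^2$. The *trivial code* has $k_0=N=h=d_0=\rho=1$ and $\varepsilon=0$.

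### 3.2 Codes of Almost Linear Length

We take the $\mathbf v_u$ to be Fourier modes in space and an auxiliary time coordinate, with frequencies $(u,\|u\|^2)$ on a paraboloid. Averaging along a line of velocity $-2u$ isolates the mode $u$, because a tangent plane meets the paraboloid only once. Parallel lines have disjoint supports and form a layer. This is a matching vector code (Yekhanin, 2008; Efremenko, 2012) over the complex numbers. The use of a strictly convex surface goes back to Behrend (1946), and Dvir, Gopalan and Yekhanin (2011) use spheres to build such codes.

This construction has length at least quadratic in $N$, a limitation reflected in general bounds on matching vector families (Bhowmick, Dvir and Lovett, 2014). It therefore gives $Nh\le k_0^{3/2}$. Codes of linear length with subpolynomial locality exist over finite fields (Kopparty et al., 2017), but we need decoders that are real linear forms.

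The quadratic length comes from the spatial grid, which must be fine enough to contain every line. The modes themselves vary slowly on that grid. We therefore keep only a coarse grid and replace each line by a smooth tube, as in the wave packet decompositions of harmonic analysis. A spline profile (Schoenberg, 1946) makes the resulting error exponentially small. Lemma 1 records both constructions.

### 3.3 Bursts and Copies

Fix a layered code and integers $M\ge1$, $K\ge1$ and $1\le N'\le N$. Place $M$ copies of the code on disjoint sets of features, indicated by a superscript. Draw independent uniform signs $\sigma_{i,u}$ for $i\le M$ and $u\le N'$.

> **Algorithm 1: the layered stream.**
> For $u=1,\dots,N'$, for $a=1,\dots,h$, and for $i=1,\dots,M$, with the loops nested in this order, present $\mathbf x^{(i)}_{u,a}$ in $K$ consecutive rounds. In these rounds write $\sigma(t)=\sigma_{i,u}$.

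We call each block of $K$ rounds a *burst*. There are $D=MN'h$ bursts. The repetition allows small margins, and the copies exhaust the shared memory. For a margin $\mu>0$, the comparator is
$$
\mathbf w^*=\frac{\mu}{\rho}\sum_{i\le M}\sum_{u\le N'}\sigma_{i,u}\mathbf v^{(i)}_u .
$$
Definition 2 gives
$$
\|\mathbf w^*\|_0\le Mk_0,\qquad \|\mathbf w^*\|^2\le3\mu^2D,\qquad |\mathbf x_t\cdot\mathbf w^*-\mu\sigma(t)|\le\mu N\varepsilon. \tag{1}
$$

## 4 Properties of Informative Learners

We work under two assumptions. Unmarked norms are Euclidean.

**Assumption 1.** Each input has $\|\mathbf x_t\|\le1$ and at most $d$ nonzero entries. The sequence of examples is otherwise arbitrary and is fixed before the seed is drawn.

**Assumption 2.** The comparator satisfies $\|\mathbf w\|_0\le k$ and $\|\mathbf w\|\le U$, where $16\le k\le p$ and $U\ge1$.

Let $\mathcal R_S$ be the infimum, over informative learners with $S$ shared bits, of the supremum of $\mathbb E R_T(\mathbf w)$ over these sequences and comparators.

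**Lemma 1.** Let $n,q\ge1$ be integers.

(a) For every integer $m\ge nq^2$, there is a layered code with
$$
k_0=2m^{n+1},\quad N=q^n,\quad h=m^n,\quad d_0=2m,\quad \varepsilon=0 .
$$

(b) Let $r\ge2$ be an integer with $4n(2/\pi)^r\le1$, and suppose that $V=(n+1)r$ divides $q$. There is a layered code with
$$
k_0=2nq^2(2q)^n,\quad N=q^n,\quad h=(2q/V)^n,\quad d_0=2nq^2V^n,\quad \varepsilon=8n(2/\pi)^r .
$$

*Proof.* See Appendix A.

For fixed $n$ and $r$ of order $\log q$, part (b) has length $N^{1+2/n+o(1)}$, sparsity $N^{2/n+o(1)}$ and inverse polynomial error. Letting $n$ grow slowly makes the length almost linear and the sparsity subpolynomial.

**Lemma 2.** In the layered stream, let $y_t=\sigma(t)\zeta_t$. Here the $\zeta_t\in\{-1,1\}$ have mean $\beta\in[0,1]$ and are independent of each other and of the signs. Suppose that $(K-1)\beta^2\le1/16$, and that $M\ge12S$ or $h=1$. Then every informative learner with $S$ shared bits satisfies
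$$
\mathbb E\,\#\{t\le KD:\ \sigma(t)z_t\le0\}\ge KD/4 .
$$

*Proof.* See Appendix B.

The stream contains only $MN'$ unknown signs. Lemma 2 says that the learner pays for each of them about $h$ times. Together, the two lemmas give the main result.

**Theorem 1.** Suppose that Assumptions 1 and 2 hold and that the loss is square or logistic. There are an absolute constant $c>0$ and a function $\Lambda(k)=\exp\big(O(\sqrt{\log k\log\log k})\big)$ such that the following hold for all integers $S\ge0$ and $T\ge1$.

(a) If $d\ge\Lambda(k)$, then
$$
\mathcal R_S\ge c\min\Big\{T,\ U\sqrt T,\ \frac{k^2}{(S+1)\Lambda(k)}\Big\}.
$$

(b) If $d\ge(\log k)^\alpha$ for a fixed $\alpha>1$, then, with $o(1)\to0$ as $k\to\infty$,
$$
\mathcal R_S\ge c\min\Big\{T,\ U\sqrt T,\ \frac{k^{3/2-1/(2\alpha)-o(1)}}{\sqrt{S+1}}\Big\}.
$$

Both bounds hold on a fixed input sequence known to the learner. Given the comparator, the labels are independent and follow its linear or logistic model, respectively.

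*Proof.* See Appendix C.

The next theorem shows that part (a) cannot be substantially improved for the square loss when $S$ is small.

**Theorem 2.** Under Assumptions 1 and 2, $\mathcal R_0\le\min\{T,4U\sqrt T\}$ for both losses. For the square loss and every $d$,
$$
\mathcal R_0=O\big(k^2\log p\,\log(pUT)\big).
$$

*Proof.* See Appendix D.

The first bound is the classical guarantee of SGD, combined with that of the zero prediction. The learner behind the second bound is deterministic, but we do not claim that it is efficient.

**Corollary 1.** Suppose that Assumptions 1 and 2 hold and that $d\ge\Lambda(k)$.

(a) For both losses, $\mathcal R_S=\Theta(U\sqrt T)$ whenever $U^2\le T$ and $U\sqrt T\le k^2/((S+1)\Lambda(k))$.

(b) For the square loss, if $S$ and $\log(pUT)$ are at most $k^{o(1)}$, then $\mathcal R_S$ is within a factor $k^{o(1)}$ of $\min\{T,U\sqrt T,k^2\}$.

*Proof.* Combine Theorems 1 and 2 with $\mathcal R_S\le\mathcal R_0$. ∎

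For example, take $U=\sqrt k$, corresponding to weights of constant size, and take $S=0$. The optimal informative regret is then $\Theta(\sqrt{kT})$ throughout $k\le T\le k^3/\Lambda(k)^2$. At the end of this range it is $T^{2/3-o(1)}$. The hard stream uses at most $k$ features. For the square loss, a second-order method therefore attains $O(k\log T)=T^{1/3+o(1)}$ on it in polynomial time.

For classification, we count a mistake whenever $y_tz_t\le0$.

**Theorem 3.** Suppose that Assumptions 1 and 2 hold with $U\ge4$. Consider sequences of any length on which some comparator has $y_t\,\mathbf x_t\cdot\mathbf w\ge1$ for all $t$. A deterministic informative learner with no shared bits makes $O(\min\{U^2,k^2\log(pU)\})$ mistakes. If $d\ge\Lambda(k)$, every informative learner with $S$ shared bits makes
$$
\Omega\Big(\min\Big\{U^2,\ \frac{k^2}{(S+1)\Lambda(k)}\Big\}\Big)
$$
mistakes in expectation on some such sequence.

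*Proof.* See Appendix E.

In comparison, the unrestricted halving algorithm makes $O(k\log(pU))$ mistakes.

Ma and Zheng (2016) also seek stability under reordering of the data. Our bounds apply to every online learner with the following form of stability, however it is implemented.

**Corollary 2.** Suppose that, for each value of a learner's seed, exchanging two consecutive examples with disjoint supports never changes its prediction on any example. Then the lower bounds of Theorems 1 and 3 apply to it with $S=0$.

*Proof.* Say that round $s$ *reaches* round $t$ if an increasing sequence of rounds leads from $s$ to $t$, with consecutive members sharing a present feature. Every round reaches itself. If a round that does not reach $t$ immediately precedes one that does, their supports are disjoint. Successive exchanges therefore move all rounds that reach $t$ to the front, in their original order. Hence the prediction on example $t$ depends only on those rounds. An informative learner reproduces it by having the present features merge their histories in every round. ∎

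## 5 Practical Remarks

With predetermined step-size and shrinkage schedules, the first-order methods in Section 1 satisfy Definition 1 with $S=0$. So does a single path of informative truncation with permanent purging. The adaptive gravity of Ma and Zheng (2016) additionally uses the updates from one stage and the number of purged features. At finite precision, these can be kept in the shared state, as can the small dense matrices of the sparse sketched Newton method. Theorem 1(a) applies to all these algorithms with the corresponding $S$. It also shows that, for $d\ge\Lambda(k)$, $U=\sqrt k$ and $T=k^3$, regret $k^{1+o(1)}$ requires $k^{1-o(1)}$ shared bits.

The order of the examples matters. Suppose that they are drawn independently from a linear model on $k$ features with $U^2\le k$. Averaged SGD then has excess square loss $O(k/t)$ (Bach and Moulines, 2013), and hence expected regret $O(k\log T)$. Its averages can be maintained by informative updates; see also Dekel (2016). Our lower bounds thus concern streams whose order the learner does not control. They do not conflict with the gains that per-feature statistics show on shuffled data.

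## 6 Conclusion

We have determined, up to subpolynomial and logarithmic factors, the cost of touching only the present features in square-loss regression and in classification with a margin. The characterization holds for arbitrarily ordered examples once $d\ge\Lambda(k)$ and the shared memory is $k^{o(1)}$. In this setting the usual dependence on $k$ becomes $k^2$, and below that level no per-feature statistic improves the worst-case order of SGD or the Perceptron.

Two questions are left open. For polylogarithmic $d$, the exponent of $k$ lies between the value in Theorem 1(b) and 2. We also have not shown that the dependence $k^2/(S+1)$ is optimal for polynomially large $S$.

## Appendix A: Proof of Lemma 1

Write $\omega(\theta)=\exp(2\pi\sqrt{-1}\,\theta)$. We construct complex vectors and store each complex coordinate as two real features. The real dot product is then the real part of $\langle\mathbf x,\mathbf v\rangle=\sum_j\bar x_jv_j$. Layers are indexed by $\{0,\dots,q-1\}^n$. For two layers $u,\xi$, put $\eta=\xi-u$. Then
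$$
\|\xi\|^2-\|u\|^2-2u\cdot\eta=\|\eta\|^2 .
$$
If $\eta\ne0$ and $m\ge nq^2$, this is an integer strictly between $0$ and $m$. Hence
$$
\sum_{\tau=0}^{m-1}\omega\Big(\frac{\tau(\|\xi\|^2-\|u\|^2-2u\cdot\eta)}{m}\Big)=0\qquad(\xi\ne u). \tag{2}
$$

**Part (a).** The coordinates are $(g,\tau)\in\mathbb Z_m^n\times\mathbb Z_m$. Let $\chi_\xi(g,\tau)=\omega((\xi\cdot g+\|\xi\|^2\tau)/m)$. The vectors $\mathbf v_\xi=m^{-(n+1)/2}\chi_\xi$ are orthonormal. For $a\in\mathbb Z_m^n$, set
$$
\mathbf x_{u,a}(g,\tau)=m^{-1/2}\chi_u(g,\tau)\,\mathbb 1\{g=a-2\tau u\}.
$$
These are unit vectors with $m$ nonzero complex entries, and their supports are disjoint for fixed $u$. By (2), $\langle\mathbf x_{u,a},\mathbf v_\xi\rangle=m^{-n/2}\,\mathbb 1\{\xi=u\}$. Thus $\rho=m^{-n/2}$ and $\rho^2h=1$.

**Part (b).** Put $Q=2q$, $m=nq^2$, $A=nr$ and $\delta=4(2/\pi)^r$, so that $V=A+r$.

*The profile.* Let $\psi$ be the convolution of $\mathbb 1_{[0,A]}$ with $r$ copies of $\mathbb 1_{[0,1]}$. It is continuous, takes values in $[0,1]$, and vanishes outside $(0,V)$. Its transform $\hat\psi(\theta)=\int\psi(s)\omega(\theta s)\,ds$ satisfies
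$$
\hat\psi(0)=A,\qquad |\hat\psi(\theta)|\le A\Big|\frac{\sin\pi\theta}{\pi\theta}\Big|^r .
$$
Let $\Psi(s)=\sum_{\ell\in\mathbb Z}\psi(s+\ell Q)$. Since $V\le Q$, we have $0\le\Psi\le1$. For real $b$ and an integer $\nu$, Poisson summation gives
$$
\sum_{g\in\mathbb Z_Q}\Psi(g-b)\,\omega(\nu g/Q)=\sum_{\ell\in\mathbb Z}\hat\psi(\nu/Q+\ell)\,\omega((\nu/Q+\ell)b).
$$
If $|\nu|\le Q/2$, then $|\nu/Q+\ell|\ge|\ell|/2$. The terms with $\ell\ne0$ therefore have total modulus at most $2A\sum_{\ell\ge1}(2/(\pi\ell))^r\le\delta A$. They all vanish when $\nu=0$. Consequently,
$$
\sum_{g\in\mathbb Z_Q}\Psi(g-b)=A,\qquad
\Big|\sum_{g\in\mathbb Z_Q}\Psi(g-b)\,\omega(\nu g/Q)-\hat\psi(\nu/Q)\,\omega(\nu b/Q)\Big|\le\delta A. \tag{3}
$$

*The code.* The coordinates are $(g,\tau)\in\mathbb Z_Q^n\times\{0,\dots,m-1\}$, so $k_0=2mQ^n$. Let
$$
\chi_\xi(g,\tau)=\omega\big(\xi\cdot g/Q+\|\xi\|^2\tau/m\big),\qquad \mathbf v_\xi=(mQ^n)^{-1/2}\chi_\xi .
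$$
The $\mathbf v_\xi$ are orthonormal because the $\xi$ are distinct modulo $Q$. For $a\in\{0,V,\dots,Q-V\}^n$, put $b(\tau)=a-2Q\tau u/m\in\mathbb R^n$ and
$$
\mathbf x_{u,a}(g,\tau)=(mA^n)^{-1/2}\chi_u(g,\tau)\prod_{j=1}^n\Psi(g_j-b_j(\tau)).
$$
At time $\tau$, the support lies in the open box $b(\tau)+(0,V)^n$ modulo $Q$. This box contains at most $V^n$ grid points. For fixed $u$ and $\tau$, the $h=(Q/V)^n$ boxes are disjoint. Also $\|\mathbf x_{u,a}\|\le1$, by $\Psi^2\le\Psi$ and the first identity in (3). This proves properties 1 and 2.

*The responses.* With $\rho=(A/Q)^{n/2}$,
$$
\langle\mathbf x_{u,a},\mathbf v_\xi\rangle=\frac{\rho}{m}\sum_{\tau=0}^{m-1}\omega\Big(\frac{\tau(\|\xi\|^2-\|u\|^2)}{m}\Big)\prod_{j=1}^n\Big(\frac1A\sum_{g\in\mathbb Z_Q}\Psi(g-b_j(\tau))\,\omega(\eta_jg/Q)\Big).
$$
For $\xi=u$ this is exactly $\rho$. For $\xi\ne u$ we have $|\eta_j|<Q/2$. By (3), the $j$th factor is within $\delta$ of $A^{-1}\hat\psi(\eta_j/Q)\,\omega(\eta_jb_j(\tau)/Q)$, which has modulus at most 1. Replacing all factors by these values changes the whole expression by at most
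$$
\rho\big((1+\delta)^n-1\big)\le2n\delta\rho=\varepsilon\rho .
$$
After the replacement, the product depends on $\tau$ only through the factor $\omega(-2\tau\,u\cdot\eta/m)$. The sum over $\tau$ then vanishes by (2). This proves property 3. Finally, $\rho^2h=(n/(n+1))^n\ge1/3$. ∎

## Appendix B: Proof of Lemma 2

We use the information argument familiar from random access codes (Nayak, 1999). Fix $u$ and $a$, and consider the corresponding group of $M$ consecutive bursts. Write $\sigma_i=\sigma_{i,u}$, and define the following variables.

- $Z$ is the shared state at the start of the group.
- $Y_i$ consists of the first $K-1$ labels of burst $i$, and $Y=(Y_1,\dots,Y_M)$.
- $H$ consists of the seed, all labels before layer $u$, and the variable $\zeta_t$ of the last round of each burst in the group.

The pairs $(\sigma_i,Y_i)$ are independent of each other and of $H$.

By disjointness, no feature used in the group has been present earlier in layer $u$. The private states of these features at the start of the group are therefore functions of $H$. It follows that every prediction in burst $i$ is a function of $(H,Y,\sigma_{<i},Z)$. Let $I_i$ be the mutual information between $\sigma_i$ and this tuple. Independence and the chain rule give
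$$
I_i=I(\sigma_i;Y_i)+I(\sigma_i;Z\mid H,Y,\sigma_{<i}).
$$

Given $\sigma_i$, the labels in $Y_i$ are independent. Each has relative entropy at most $\beta^2$ from a uniform sign. The first term is thus at most $(K-1)\beta^2\le1/16$.

The second terms sum to $I(\sigma_1,\dots,\sigma_M;Z\mid H,Y)\le S\log2$. If $M\ge12S$, their average is at most $1/16$. If $h=1$, they vanish, because $Z$ is then a function of $H$. In either case, $M^{-1}\sum_iI_i\le1/8$.

If $\sigma_i$ were independent of the tuple, the event $\sigma_iz_t>0$ would have probability at most $1/2$. Pinsker's inequality therefore gives, for each round of burst $i$,
$$
\Pr(\sigma_iz_t\le0)\ge\tfrac12-\sqrt{I_i/2}.
$$
By concavity, the average of this bound over $i$ is at least $1/4$. Summing over all rounds and groups proves the lemma. ∎

## Appendix C: Proof of Theorem 1

Put $M_0=12S+1$. Call a code *admissible* if $M_0k_0\le k$, $d_0\le d$ and $\varepsilon\le1/(2k^2)$. Let $D^*$ be the maximum of $k$ and of $M_0Nh$ over all admissible codes.

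**Step 1: the value of $D^*$ in part (a).** Set
$$
n=\Big\lceil\sqrt{\log k/\log\log k}\,\Big\rceil,\quad r=\lceil16\log k\rceil,\quad V=(n+1)r,\quad \Lambda(k)=n^2k^{4/n}(8V)^{n+2}.
$$
Then $\log\Lambda(k)=O(\sqrt{\log k\log\log k})$. Since $n\le k$ and $(2/\pi)^r\le k^{-7}$, we also have $8n(2/\pi)^r\le1/(2k^2)$.

Let $q$ be the largest positive multiple of $V$ with $2nq^2(2q)^n\le k/M_0$. If there is none, then $k/M_0<2nV^2(2V)^n\le\Lambda(k)$, and so $D^*\ge k\ge k^2/(M_0\Lambda(k))$.

Otherwise, take the code of Lemma 1(b). Since $q\le k^{1/n}$, its sparsity is at most $\Lambda(k)$, so it is admissible. The value $2q$ violates the defining inequality, so $k_0>k/(2^{n+2}M_0)$. Therefore
$$
D^*\ge M_0Nh=\frac{M_0k_0^2}{4n^2q^4(2V)^n}\ge\frac{k^2}{64M_0n^2k^{4/n}(8V)^n}\ge\frac{k^2}{M_0\Lambda(k)}. \tag{4}
$$

**Step 2: the value of $D^*$ in part (b).** We may take $k$ large. Let
$$
q=\big\lfloor\sqrt{(\log k)^{\alpha-1}/2}\,\big\rfloor,\qquad m=q^2\lfloor\log k\rfloor,\qquad \kappa=\log q/\log m .
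$$
Then $2m\le d$, $\kappa\le1/2$ and $\kappa\to1/2-1/(2\alpha)$. Let $n\ge1$ be the largest integer with $2m^{n+1}\le k/M_0$. Since $n\le\lfloor\log k\rfloor$, Lemma 1(a) gives an admissible code. It has $h>k/(2M_0m^2)$ and $N=h^\kappa$. Hence
$$
D^*\ge\frac{k^{1+\kappa}}{\sqrt{M_0}\,(2m^2)^{3/2}} . \tag{5}
$$
If no such $n$ exists, then $k/M_0<2m^2$, and (5) follows from $D^*\ge k$.

**Step 3: choosing the number of bursts.** For every real $R\in[1,D^*]$, there is a layered stream with $R/2\le D\le R$ that uses at most $k$ features and has $M\ge12S$ or $h=1$.

If $R\le k$, use $\lfloor R\rfloor$ copies of the trivial code. If $R>k$, use $M_0$ copies of a code attaining $D^*$, with $N'=\lfloor R/(M_0h)\rfloor$. This lies in $[1,N]$, because $M_0h\le k<R\le M_0Nh$. In both cases, $D\le k^2$ and $N\varepsilon\le1/(2k)$.

**Step 4: the labels.** Apply Step 3 with $R=\min\{T,U\sqrt T,D^*\}$, and set
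$$
K=\lfloor T/D\rfloor,\qquad \mu=\tfrac14\sqrt{D/T}.
$$
Then $KD\ge T/2$ and $K\mu^2\le1/16$. Fill the last $T-KD$ rounds with zero inputs. By (1), $\|\mathbf w^*\|^2\le3D^2/(16T)\le U^2$, so $\mathbf w^*$ satisfies Assumption 2. For $t\le KD$,
$$
|\mathbf x_t\cdot\mathbf w^*-\mu\sigma(t)|\le\frac{\mu}{2k},\qquad \frac\mu2\le\sigma(t)\,\mathbf x_t\cdot\mathbf w^*\le\frac38 . \tag{6}
$$

Let $\phi(s)=s$ for the square loss and $\phi(s)=\tanh(s/2)$ for the logistic loss. Under the law $P$, the labels are independent given the signs and have means $\phi(\mathbf x_t\cdot\mathbf w^*)$. Under the law $P'$, the means in the first $KD$ rounds are instead $\beta\sigma(t)$, where $\beta=\phi(\mu)\le\mu$. Lemma 2 applies to $P'$.

The relative entropy between signs with means $a$ and $b$ is at most $(a-b)^2/(1-b^2)$. Since $\phi$ is odd and 1-Lipschitz, (6) gives
$$
\mathrm{KL}(P\,\|\,P')\le KD\cdot\frac{16}{15}\cdot\frac{\mu^2}{4k^2}\le\frac1{60}.
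$$
By Pinsker's inequality, the total variation distance is less than $1/8$. Under $P$, the expected number of rounds $t\le KD$ with $\sigma(t)z_t\le0$ is therefore at least $KD/4-KD/8\ge T/16$.

**Step 5: the regret.** Condition on the signs, the seed and the past labels. Under $P$, the expected excess square loss in round $t$ is $(z_t-\mathbf x_t\cdot\mathbf w^*)^2$. The expected excess logistic loss is a relative entropy, and is at least $\frac12(\phi(z_t)-\phi(\mathbf x_t\cdot\mathbf w^*))^2$. Both are nonnegative in every round.

When $t\le KD$ and $\sigma(t)z_t\le0$, (6) shows that they are at least $\mu^2/4$ and $\frac12\tanh^2(\mu/4)\ge\mu^2/50$, respectively. Thus
$$
\mathbb E R_T(\mathbf w^*)\ge\frac T{16}\cdot\frac{\mu^2}{50}=\frac{D}{12800}\ge\frac{R}{25600}.
$$
The signs and labels are independent of the seed, so some fixed choice of them attains this bound. Inequalities (4) and (5), together with $M_0\le12(S+1)$, complete the proof. ∎

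## Appendix D: Proof of Theorem 2

**The classical bounds.** Predicting zero has regret at most $T$. For vectors $\mathbf g_t$ of norm at most $G$, the updates $\mathbf w_1=0$ and $\mathbf w_{t+1}=\mathbf w_t-U\mathbf g_t/(G\sqrt T)$ satisfy
$$
\sum_t\mathbf g_t\cdot(\mathbf w_t-\mathbf w)\le GU\sqrt T\qquad\text{whenever }\|\mathbf w\|\le U .
$$
This follows by telescoping $\|\mathbf w_t-\mathbf w\|^2$. For the logistic loss, use the gradient, with $G=1$. For the square loss, let $z_t$ be $\mathbf x_t\cdot\mathbf w_t$ clipped to $[-1,1]$, and use $\mathbf g_t=2(z_t-y_t)\mathbf x_t$, with $G=4$. Since $(z_t-y_t)(\mathbf x_t\cdot\mathbf w_t-z_t)\ge0$, convexity bounds the excess loss by $\mathbf g_t\cdot(\mathbf w_t-\mathbf w)$. Both learners are informative.

The rest of the proof concerns the square loss.

**Step 1: a finite game.** Round the entries of the inputs and of the comparator toward zero, to multiples of $\gamma=1/(kTU^2)$. This enlarges neither norms nor supports. Each comparator prediction changes by at most $2\sqrt k\,\gamma U$, so its total loss changes by at most 8. We may therefore assume that the inputs range over a finite set and that the comparators range over a finite set $\mathcal W$, with
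$$
L=\log|\mathcal W|=O(k\log(pUT)).
$$

Each feature stores a collection of records $(s,\mathbf x_s,y_s)$, initially empty. Let $P_t$ consist of $(t,\mathbf x_t)$ and all records held by the present features. After round $t$, each present feature stores all of these records and the new one. Any rule assigning a prediction in $[-1,1]$ to each possible value of $P_t$ is an informative learner with no shared bits.

These rules form a finite-dimensional cube. On each of the finitely many sequences, the regret against the best element of $\mathcal W$ is convex and continuous in the rule. By the minimax theorem (Sion, 1958), it suffices to bound the expected regret when the sequence is drawn from an arbitrary known distribution.

Fix such a distribution. Let $W$ be the best comparator in hindsight, with ties broken by a fixed rule, and predict $z_t=\mathbb E[y_t\mid P_t]$.

**Step 2: one round.** Write $\mathbb E_t=\mathbb E[\,\cdot\mid P_t]$ and $f_t=\mathbf x_t\cdot W$. Let $J_t$ indicate that some feature in the support of $W$ is present. Define
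$$
\Delta_t=\mathbb E[y_t\mid P_t,W]-z_t,\qquad s_t=\mathbb E_t\Delta_t^2,\qquad \pi_t=\mathbb E_tJ_t .
$$
Then $\mathbb E_t\Delta_t=0$, and the conditional expected regret of the round is
$$
r_t=\mathbb E_t\big[2\Delta_t(f_t-z_t)-(f_t-z_t)^2\big].
$$
The expression in brackets is at most $\Delta_t^2$. If $\pi_t\ge1/2$, it follows that $r_t\le s_t\le2\pi_ts_t$.

Now suppose that $\pi_t<1/2$. The event $J_t=1$ contributes at most $\mathbb E_t[J_t\Delta_t^2]$ to $r_t$. On the event $J_t=0$ we have $f_t=0$, so this event contributes
$$
2z_t\,\mathbb E_t[J_t\Delta_t]-(1-\pi_t)z_t^2\le\frac{(\mathbb E_t[J_t\Delta_t])^2}{1-\pi_t}\le\frac{\pi_t}{1-\pi_t}\,\mathbb E_t[J_t\Delta_t^2]\le\mathbb E_t[J_t\Delta_t^2].
$$
In both cases, $r_t\le2\,\mathbb E_t[J_t(\Delta_t^2+s_t)]$. Therefore
$$
\mathbb E R_T(W)\le2\,\mathbb E\sum_{j:\,W_j\ne0}(B_j+C_j),\qquad B_j=\sum_{t:\,x_{t,j}\ne0}\Delta_t^2,\quad C_j=\sum_{t:\,x_{t,j}\ne0}s_t . \tag{7}
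$$

**Step 3: one feature.** Fix $j$, and let $t_1<t_2<\cdots$ be the rounds in which it is present. Let $\mathcal G_i$ be the information in $P_{t_i}$. If $t_i$ does not exist, let $\mathcal G_i$ reveal the entire sequence, and take all terms indexed by $t_i$ to be zero.

The $\mathcal G_i$ increase, and $y_{t_i}$ is $\mathcal G_{i+1}$-measurable. The event $t_i=t$ is determined by $P_t$, which contains all earlier appearances of $j$ whenever $j$ is present. On this event, conditioning on $\mathcal G_i$ is the same as conditioning on $P_t$.

Fix $\mathbf w$ with $\Pr(W=\mathbf w)>0$, and put $\Gamma_i=\Pr(W=\mathbf w\mid\mathcal G_i)$. By Bayes' rule, $\mathbb E[\log(\Gamma_{i+1}/\Gamma_i)\mid\mathcal G_i,W=\mathbf w]$ is the relative entropy between the conditional laws of the new information with and without the condition $W=\mathbf w$. That information includes $y_{t_i}$. By data processing and Pinsker's inequality, this relative entropy is at least $\Delta_{t_i}^2/2$. Telescoping and using $\Gamma_i\le1$ gives
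$$
\mathbb E\Big[\sum_{i'\ge i}\Delta_{t_{i'}}^2\ \Big|\ \mathcal G_i,\,W=\mathbf w\Big]\le2\log(1/\Gamma_i). \tag{8}
$$

Nonnegativity of relative entropy also gives $\mathbb E[\log(1/\Gamma_1)\mid W=\mathbf w]\le\log(1/\Pr(W=\mathbf w))$. Apply (8) with $i=1$, sum over the support of $\mathbf w$, and average over $\mathbf w$. Since the entropy of $W$ is at most $L$, this yields
$$
\mathbb E\sum_{j:\,W_j\ne0}B_j\le2kL . \tag{9}
$$

Averaging (8) over the conditional law of $W$ instead gives $\mathbb E[\sum_{i'\ge i}s_{t_{i'}}\mid\mathcal G_i]\le2L$. For an integer $b\ge1$,
$$
C_j^b\le b!\sum_{i_1\le\dots\le i_b}s_{t_{i_1}}\cdots s_{t_{i_b}} .
$$
Each $s_{t_i}$ is $\mathcal G_i$-measurable. Summing out $i_b,i_{b-1},\dots,i_1$ in turn therefore gives $\mathbb E C_j^b\le b!\,(2L)^b$. With $b=\lceil\log p\rceil$,
$$
\mathbb E\sum_{j:\,W_j\ne0}C_j\le k\,\mathbb E\max_jC_j\le k\,(p\,b!)^{1/b}\,2L\le2e\,kL\lceil\log p\rceil . \tag{10}
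$$
Substituting (9) and (10) into (7) bounds the expected regret by $O(kL\log p)$. ∎

## Appendix E: Proof of Theorem 3

**Lower bound.** Apply Step 3 of Appendix C with $R=\min\{U^2/12,D^*\}$. Take $K=1$, $\mu=2$ and $y_t=\sigma(t)$. By (1), $y_t\,\mathbf x_t\cdot\mathbf w^*\ge1$ and $\|\mathbf w^*\|^2\le12D\le U^2$. Lemma 2 with $\beta=1$ gives at least $D/4\ge R/8$ mistakes in expectation. Some fixed choice of the signs attains this, and (4) gives the stated bound.

**Upper bound.** The Perceptron is informative and makes at most $U^2$ mistakes when $\|\mathbf x_t\|\le1$ and some $\mathbf w$ of norm at most $U$ has unit margin (see Cesa-Bianchi and Lugosi, 2006).

For the other bound, round the comparators toward zero to multiples of $1/(2\sqrt k)$. The resulting set $\mathcal W$ has $\log|\mathcal W|=O(k\log(pU))$. It contains a vector $\tilde{\mathbf w}$ with $y_t\,\mathbf x_t\cdot\tilde{\mathbf w}\ge1/2$ for every $t$.

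Each feature stores a subset of $\mathcal W$, initially all of it. The learner intersects the sets of the present features and predicts a label in $\{-1,1\}$ by majority vote over the intersection. It then deletes the vectors with $y_t\,\mathbf x_t\cdot\mathbf w\le0$ and stores the remainder at every present feature.

The vector $\tilde{\mathbf w}$ is never deleted. A mistake at least halves the set of every present feature, so each feature is present in at most $\log_2|\mathcal W|$ mistakes. Every example contains one of the at most $k$ features in the support of $\tilde{\mathbf w}$. There are therefore at most $k\log_2|\mathcal W|=O(k^2\log(pU))$ mistakes. Running whichever of the two learners has the smaller bound proves the theorem. ∎
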